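# BANDWIDTH LIMITS FOR A KRYLOV SUBSPACE METHOD FOR QUADRATIC MATRIX POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Arnoldi-type process of Li and Ye reduces the coefficients of $\lambda^2I-\lambda A-B$ to a form whose lower bandwidth usually grows, but stays bounded when a linear combination of $A$ and $B$ has low rank. We determine how far this can be extended, for general complex matrices in exact arithmetic. From a generic starting vector, the possible deflation patterns are exactly the finite nonempty sets of words in two letters that are closed under taking factors. A gap follows: if the bandwidth from such a vector is at most $w$ for $w^2$ steps, it never exceeds $2w^2$. The number of steps is asymptotically sharp, and the bound has the right order. We give a low rank condition that is necessary and sufficient for a bandwidth bounded independently of the matrix order $n$. We also show that another reduction with a generic first vector can lower the bandwidth at best to the order of its square root. Finally, we construct non-Hermitian pairs of bounded bandwidth that no perturbation of rank $o(n)$ turns into generators of algebras of uniformly linear growth.

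**Key words.** quadratic matrix polynomial, Krylov subspace, bandwidth, deflation, low rank perturbation

**AMS subject classifications.** 65F15, 15A21, 16P90, 68R15

## 1. Introduction

The Arnoldi process reduces one matrix to lower bandwidth one, whatever the starting vector. For the monic quadratic matrix polynomial

$$
\lambda^2I-\lambda A-B,\qquad A,B\in\mathbb C^{n\times n},
$$

Li and Ye [12] introduced a process that reduces $A$ and $B$ together, so that the projected problem is again quadratic. It starts from a unit vector $q_1=q$. Step $j$ orthogonalizes $Aq_j$ against the vectors already found and appends the normalized remainder, unless that remainder is zero (a *deflation*). It then does the same with $Bq_j$.

Let $\beta_j$ be the number of vectors after step $j$. The process stops when $\beta_j=j$. The first $k$ columns of the reduced pair have lower bandwidth

$$
W_k(q)=\max_{j\le k}\,(\beta_j-j),
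$$

and we write $W(q)$ for the maximum over all steps.

Without deflation, $W_k(q)=k+1$. Li and Ye prove that $W(q)\le p+1$ if a nontrivial combination $\zeta B+\xi A$ has rank $p$ [12, Theorem 3.1], and their convergence analysis rests on this bound. They also single out the case where $B$ is a polynomial in $A$ up to low rank. The effect of the bandwidth on convergence is studied further in [10].

Related results concern the pair formed by a matrix and its adjoint. For normal matrices the bandwidth is $O(\sqrt k)$, and it is bounded when the spectrum lies on a curve of low degree [8]. Low rank perturbations are treated in [5]. All of these conditions are sufficient ones. For short recurrences with one matrix, the Faber–Manteuffel theorem [9] also supplies a converse.

Our aim is to find the limits of the low rank theorem of [12] for arbitrary pairs. We first describe all deflation patterns that can occur from a generic starting vector. For such a vector we deduce the lower bound

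$$
W_k(q)\ \ge\ \min\bigl\{\sqrt k,\ \sqrt{W(q)/2}\,\bigr\}.\tag{1.1}
$$

Thus sustained growth like $\log k$ or $k^{1/3}$ is impossible. The constant in front of $\sqrt k$ is optimal. We then obtain a necessary and sufficient form of the low rank condition. Moreover, if any basis beginning with a generic vector gives lower bandwidth $w$, then the process has bandwidth at most $24w^2$ from every vector, and the exponent 2 cannot be lowered.

The bounded cases in [12] are low rank perturbations of pairs that satisfy strong algebraic relations exactly. One might expect all bounded cases to arise in this way. We give a non-Hermitian example for which the perturbation must have rank of order $n$.

The closest result to (1.1) is Bergman's theorem that no finitely generated algebra has growth strictly between linear and quadratic [11, Chapter 2]. Its combinatorial core was sharpened by Balogh and Bollobás [3]. These results do not apply directly to the subspaces generated by one vector, and for special vectors there is no gap. The new ingredient is Theorem 2.2, which shows that a generic vector restores the necessary structure. We also use an argument from the theory of locally linearly dependent operators [1, 6].

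Our bounds concern simultaneous band reduction in exact arithmetic. They do not restrict methods such as SOAR [2], which do not seek such a reduction.

Section 2 characterizes the deflation patterns, and section 3 treats bounded bandwidth. Section 4 constructs the pair that is far from exact structure. Section 5 gives the examples that prove sharpness, and section 6 concludes.

**Notation.** Words are formed from the letters $a,b$. The empty word is $1$, and $|u|$ is the length of $u$. A *factor* of a word is a block of consecutive letters. Words are ordered by length and then alphabetically from right to left:

$$
1<a<b<aa<ba<ab<bb<\cdots .
$$

Multiplication on either side preserves this order. The *leading word* of a nonzero noncommutative polynomial is the largest word occurring in it. We abbreviate $u(A,B)q$ to $uq$ and put

$$
\mathcal K_i(q)=\operatorname{span}\{uq:|u|\le i\},\qquad 
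\mathcal A_i(A,B)=\operatorname{span}\{u(A,B):|u|\le i\}.
$$

The scaling of a starting vector is immaterial.

## 2. Deflation patterns of the Arnoldi-type process

### 2.1. The process in terms of words

The *deflation pattern* of $q\ne0$ is the set

$$
\mathcal L(q)=\bigl\{u:\ uq\notin\operatorname{span}\{vq:v<u\}\bigr\}.
$$

If $u\notin\mathcal L(q)$, then $au,bu\notin\mathcal L(q)$. Hence $\mathcal L(q)$ is closed under taking suffixes. The *children* of $u\in\mathcal L(q)$ are those of $au,bu$ that lie in $\mathcal L(q)$. Let $\delta_i(q)$ be the number of words of length $i$ in $\mathcal L(q)$, so that

$$
\dim\mathcal K_i(q)=\delta_0(q)+\dots+\delta_i(q).
$$

LEMMA 2.1. *Let $u_1<u_2<\cdots$ be the words of $\mathcal L(q)$. Let $i=|u_j|$, and let $e_i$ be the number of childless words of length $i$. Then*

$$
\beta_j-j\le\min\{2\delta_i(q),\ \delta_{i+1}(q)+e_i\}.\tag{2.1}
$$

*If $j=\dim\mathcal K_i(q)$, then $\beta_j-j=\delta_{i+1}(q)$. In particular,*

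$$
\max_{i\ge1}\delta_i(q)\le W(q)\le2\max_{i\ge0}\delta_i(q).\tag{2.2}
$$

*Proof.* Every nonempty word of $\mathcal L(q)$ occurs in the increasing list $au_1,bu_1,au_2,bu_2,\dots$. We claim that the process tests these words in turn, accepts those in $\mathcal L(q)$, and produces $q_j=f_j(A,B)q$, where $f_j$ has leading word $u_j$.

Suppose this holds until $Aq_j$ is formed. The vectors already found then span $\{vq:v<au_j\}$. Modulo their span, $Aq_j$ is a nonzero multiple of $au_jq$. It therefore gives a new vector exactly when $au_j\in\mathcal L(q)$, and that vector has the required form. The argument for $Bq_j$ is the same, so the claim follows by induction.

Consequently, $\beta_j-j$ counts the words of length $i$ after $u_j$, together with the children of the words of length $i$ up to and including $u_j$. All the assertions follow from this count. $\square$

Every finite nonempty suffix-closed set $\mathcal L$ is the pattern of some vector. Take $\mathcal L$ as a basis, let $A$ and $B$ prefix the letters $a$ and $b$, with results outside $\mathcal L$ replaced by zero, and start from the empty word. From a special vector, therefore, the bandwidth can grow as slowly as we please.

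### 2.2. Characterization theorem

Call $q$ *generic* for $(A,B)$ if it maximizes $\dim\operatorname{span}\{vq:v\le u\}$ for every word $u$. Only words of length at most $n$ matter, so the generic vectors form a nonempty Zariski open set. In particular, a real or complex Gaussian vector is generic with probability one. No genericity is asked of $A$ and $B$.

All generic vectors have the same pattern. We denote it by $\mathcal L$ and write $\delta_i$, $W_k$, and $W$ for the corresponding quantities.

THEOREM 2.2. *A set of words is the generic deflation pattern of some pair $(A,B)$ if and only if it is finite, nonempty, and closed under taking factors.*

*Proof.* The generic pattern contains $1$, has at most $n$ elements, and is closed under suffixes. It remains to show that $u\notin\mathcal L$ implies $ua,ub\notin\mathcal L$.

Choose $\sigma$ so that $A-\sigma I$ is nonsingular. Two nonempty Zariski open sets intersect, so there is a vector $q$ for which both $q$ and $(A-\sigma I)q$ are generic. Since $u\notin\mathcal L$, some polynomial $f$ with leading word $u$ satisfies

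$$
f(A,B)(A-\sigma I)q=0.
$$

The polynomial $f\cdot(a-\sigma)$ has leading word $ua$. Thus $ua\notin\mathcal L(q)=\mathcal L$. The same argument applies to $ub$.

Conversely, let $\mathcal L$ be finite, nonempty, and closed under factors. The words outside $\mathcal L$ span a two-sided ideal of the free algebra, and the quotient algebra has basis $\mathcal L$. Let $A$ and $B$ be left multiplication by $a$ and $b$ on this quotient.

An element $q$ with nonzero constant term is a nonzero scalar plus a nilpotent element, so it is invertible. Hence the vectors $uq$ with $u\in\mathcal L$ form a basis, while $uq=0$ for all other words. Thus $\mathcal L(q)=\mathcal L$ on a nonempty Zariski open set, and this set contains a generic vector. $\square$

We call the pair just constructed the *model pair* of $\mathcal L$.

## 3. Bounded bandwidth case

### 3.1. Gap theorem

We need a variant of the counting lemmas of Bergman [11, Chapter 2] and of Balogh and Bollobás [3]. The first part of its proof is the argument of Morse and Hedlund [13].

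LEMMA 3.1. *Let $m\ge1$, and let $\mathcal S$ be a set of at most $m$ words of length $m$. Call a word of length at least $m$ admissible if all its factors of length $m$ lie in $\mathcal S$. An admissible word is determined by its length, its first $m$ letters, and its last $m$ letters. In particular, there are at most $m^2$ admissible words of each length.*

*Proof.* We first show that an admissible word that is infinite to the right is determined by its first $m$ letters. Suppose two distinct such words share these letters. Let $c_i$ be the number of words of length $i$ that are factors of at least one of them. Every such factor extends to the right. For $i<m$, the $i$ letters preceding the first disagreement extend in two ways. Hence $c_{i+1}\ge c_i+1$. Since $c_0=1$, this gives $c_m\ge m+1$, a contradiction.

Now represent a finite admissible word by its successive factors $s_0,\dots,s_k$ of length $m$, and use induction on $k$. If $k\le m$, then $s_0$ and $s_k$ cover the word.

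If $k>m$, some factor repeats. Let $s_j=s_i$, with $i<j$, be the first repetition. Repeating this loop forever gives an infinite admissible word, so $i$, $j$, and $s_0,\dots,s_j$ are determined by $s_0$. Deleting $s_{i+1},\dots,s_j$ leaves a shorter admissible word with the same ends and with known length. By induction that word is determined, and hence so is the original one. $\square$

THEOREM 3.2. *Let $w\ge1$ be an integer. If the process, started from a generic vector, has bandwidth at most $w$ during its first $w^2$ steps, then*

$$
\delta_i\le w\quad(i\le w),\qquad \delta_i\le w^2\quad(i\ge w),\qquad W\le2w^2 .
$$

*Consequently, (1.1) holds for every pair, every generic $q$, and every $k\ge1$.*

*Proof.* We have $\delta_0=1$. Let $1\le i\le w$, and suppose the first bound holds below $i$. Then

$$
j=\dim\mathcal K_{i-1}(q)\le1+(i-1)w\le w^2 .
$$

By Lemma 2.1, either $\delta_i=0$ or $\delta_i=\beta_j-j\le w$. This proves the first bound.

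Let $\mathcal S$ consist of the words of length $w$ in $\mathcal L$. By Theorem 2.2, all longer words of $\mathcal L$ are admissible. Lemma 3.1 and (2.2) give the other two bounds.

If $1\le W_k\le\sqrt k$, we may take $w=W_k$ and obtain $W\le2W_k^2$. If $W_k=0$, the process stops at once and $W=0$. This proves (1.1). $\square$

### 3.2. Low rank relations

Let $\mathcal X$ be a subspace of $\mathbb C^n$. Call a nonempty word *reducible modulo $\mathcal X$* if it is the leading word of a polynomial $f$ with $\operatorname{range}f(A,B)\subseteq\mathcal X$. The first part of the next lemma is the argument for locally linearly dependent operators [1, 6], with the leading word recorded.

LEMMA 3.3.

1. *If $q$ is generic and $u\notin\mathcal L$, then $u$ is reducible modulo $\mathcal K_{|u|}(q)$.*
2. *For any $q\neq0$, at most $\dim\mathcal X$ words of $\mathcal L(q)$ begin with a word that is reducible modulo $\mathcal X$.*

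*Proof.* For part 1, let $v_1,\dots,v_r$ be the words of $\mathcal L$ below $u$, and let $x\in\mathbb C^n$. For small $t$ the vector $q+tx$ is generic, so

$$
u(q+tx)=\sum_i c_i(t)\,v_i(q+tx)
$$

with unique coefficients. These are rational in $t$ and regular at $0$, and $c_i(0)$ does not depend on $x$. Differentiating at $t=0$ gives

$$
\Bigl(u-\sum_i c_i(0)v_i\Bigr)x=\sum_i c_i'(0)\,v_iq\in\mathcal K_{|u|}(q).
$$

For part 2, let $uy\in\mathcal L(q)$, where $u$ is the leading word of $f$ and $f(A,B)$ has range in $\mathcal X$. The vector $f(A,B)yq$ lies in $\mathcal X$. It is a nonzero multiple of $uyq$ plus a combination of vectors $vq$ with $v<uy$. Vectors obtained in this way from distinct words of $\mathcal L(q)$ are therefore linearly independent. $\square$

For $m\ge1$, say that $(A,B)$ has *type $(m,p)$* if there is a subspace $\mathcal X$ of dimension at most $p$ with the following property: for each $i=1,\dots,m$, all but at most $m$ of the words of length $i$ are reducible modulo $\mathcal X$. The hypothesis $\operatorname{rank}(\zeta B+\xi A)=p$ of [12] gives type $(1,p)$.

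THEOREM 3.4.

1. *If $(A,B)$ has type $(m,p)$, then $W(q)\le2(p+1)m^2$ for every $q$.*
2. *If $w\ge1$ and $W_{w^2}\le w$ from a generic vector, then $(A,B)$ has type $(w,w^2+1)$.*

*Hence, for a family of pairs of arbitrary orders, the following are equivalent: the bandwidth is uniformly bounded from generic vectors; it is uniformly bounded from all vectors; the pairs have a common type.*

*Proof.* For part 1, there are at most $m^2$ words of each length with no reducible factor. This follows from the definition for lengths up to $m$, and from Lemma 3.1 for greater lengths.

Write $v\in\mathcal L(q)$ as $v=xy$, where $y$ is the longest suffix that begins with a reducible word, or $y=1$ if there is none. Then $y\in\mathcal L(q)$, so Lemma 3.3 leaves at most $p+1$ choices for $y$. The word $x$ has no reducible factor. Hence $\delta_i(q)\le(p+1)m^2$, and (2.2) applies.

For part 2, take $\mathcal X=\mathcal K_w(q)$ with $q$ generic, and use Theorem 3.2 and Lemma 3.3. $\square$

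### 3.3. Other reductions and other starting vectors

The process chooses its basis greedily, and a different basis may give a narrower band. The next theorem limits the possible gain.

THEOREM 3.5. *Let $w\ge1$ be an integer, and suppose that a generic vector $q_0$ satisfies*

$$
\dim\mathcal K_i(q_0)\le1+iw\qquad(1\le i\le4w).\tag{3.1}
$$

*Then $W(q)\le24w^2$ for every $q$. In particular, this conclusion holds if there is a nonsingular $S$ with first column $q_0$ such that $S^{-1}AS$ and $S^{-1}BS$ have lower bandwidth at most $w$ in their first $\min\{n,4w^2\}$ columns.*

*Proof.* Given such an $S$, induction places $\mathcal K_i(q_0)$ in the span of its first $\min\{n,1+iw\}$ columns for $i\le4w$. So it suffices to assume (3.1).

There is an $m$ with $1\le m\le2w-1$ and $\delta_m\le m$. Otherwise

$$
\dim\mathcal K_{2w-1}(q_0)\ge1+2+\dots+2w>1+(2w-1)w.
$$

Put $D=\dim\mathcal K_{2m}(q_0)$, so that $D\le4w^2$. We shall prove that

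$$
\delta_i(q)\le m^2+2D\qquad\text{for all } i \text{ and } q.\tag{3.2}
$$

The theorem then follows from (2.2). For $i<m$ we have $\delta_i(q)\le\dim\mathcal K_{2m}(q)\le D$, so assume $i\ge m$.

Let $\mathcal S$ be the set of words of length $m$ in the generic pattern $\mathcal L$. By Lemma 3.1, at most $m^2$ words of length $i$ are admissible. If a word has a factor of length $m$ outside $\mathcal S$, define its *depth* as the number of letters preceding the leftmost such factor.

By Theorem 2.2, a word of depth at most $m$ has a prefix of length at most $2m$ outside $\mathcal L$. By Lemma 3.3, this prefix is reducible modulo $\mathcal K_{2m}(q_0)$. The same lemma then shows that $\mathcal L(q)$ contains at most $D$ words of depth at most $m$, counting all lengths together. Hence some $h\in\{1,\dots,m\}$ is the depth of at most $D/m$ words of $\mathcal L(q)$.

Finally, let $v\in\mathcal L(q)$ have length $i$ and depth greater than $m$. Write $v=xy$, where $y$ begins $h$ letters before the leftmost factor outside $\mathcal S$. Then $y\in\mathcal L(q)$ has depth $h$. Since $h\ge1$, the word formed by $x$ and the first $m$ letters of $y$ is admissible. For a given $y$, its length and last $m$ letters are known, so Lemma 3.1 allows at most $m$ choices of $x$. There are thus at most $D$ such words $v$.

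Adding the three counts proves (3.2). $\square$

## 4. A pair far from exact structure

Say that a family of pairs $(A',B')$ has *uniformly linear growth* if $\dim\mathcal A_i(A',B')\le Ci$ for all $i\ge1$, with one constant $C$. This holds, for example, when $B'$ is a polynomial of bounded degree in $A'$, or when both matrices are projectors. If $A-A'$ and $B-B'$ have rank at most $R$, induction on $i$ gives

$$
\mathcal K_i(q)\subseteq\mathcal A_i(A',B')\bigl(\mathbb Cq+\operatorname{range}(A-A')+\operatorname{range}(B-B')\bigr).
$$

By Theorem 3.5, the bandwidth of $(A,B)$ is then bounded in terms of $C$ and $R$. This accounts for the bounded cases in [12]. We now show that it does not account for all of them, even if $R$ is allowed to be $o(n)$.

On the polynomials $\phi(x)$ of degree less than $N$, define

$$
T\phi=x\phi \bmod x^N,\qquad P\phi=\phi(x+1),\qquad J\phi=x^{N-1}\phi(1/x).
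$$

In the monomial basis these are a nilpotent Jordan block, the triangular Pascal matrix, and the reversal matrix. With $n=2N$, set

$$
A=\begin{pmatrix}T&G\\0&T\end{pmatrix},\qquad B=\begin{pmatrix}I&0\\0&0\end{pmatrix},\qquad G=I+P+J.\tag{4.1}
$$

THEOREM 4.1. *There are absolute constants $C_0,c>0$ such that the pairs (4.1) have the following properties.*

1. *$W(q)\le C_0$ for every $n$ and every $q$.*
2. *If $A'-A$ and $B'-B$ have rank at most $R$, then*
$$
\dim\mathcal A_{3m}(A',B')\ge\frac{m(m+1)}2\qquad\text{whenever }1\le m\le\frac{cn}{R+1}.
$$

*In particular, perturbations that produce uniformly linear growth must have $R=\Omega(n)$.*

For matrices $L,M$ and a polynomial $f(\lambda,\mu)=\sum f_{ij}\lambda^i\mu^j$, write

$$
f\circ Z=\sum f_{ij}L^iZM^j .
$$

Then $(fg)\circ Z=f\circ(g\circ Z)$.

LEMMA 4.2. *Suppose that $f\circ Z=0$, that $\deg f\le m$, and that $f(\cdot,\mu_0)$ is a nonzero polynomial for every $\mu_0\in\mathbb C$. Then the smallest $L$-invariant subspace containing the range of $Z$ has dimension at most $m\operatorname{rank}Z$.*

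*Proof.* Choose a basis $v_1,v_2,\dots$ in which $M$ is upper triangular, with diagonal entries $\mu_j$. Let $\mathcal Z_j$ be the $L$-invariant subspace generated by $Zv_1,\dots,Zv_j$. Applying $f\circ Z=0$ to $v_j$ gives $f(L,\mu_j)Zv_j\in\mathcal Z_{j-1}$. Hence $\dim(\mathcal Z_j/\mathcal Z_{j-1})\le m$. This quotient is zero whenever $Zv_j$ is a combination of the earlier $Zv_i$, so it is nonzero for at most $\operatorname{rank}Z$ indices. $\square$

*Proof of Theorem 4.1.* Put $G_0=I$, $G_1=P$, $G_2=J$, and

$$
\rho_0=\mu-\lambda,\qquad\rho_1=\mu-\lambda-1,\qquad\rho_2=\lambda\mu-1.
$$

For the moment take $L=M=T$. Then $\rho_0\circ G_0=0$, while

$$
\rho_1\circ G_1=PT-(T+I)P,\qquad\rho_2\circ G_2=TJT-J\tag{4.2}
$$

vanish on polynomials of degree less than $N-1$. Their ranges are therefore spanned by single vectors $\xi_1$ and $\xi_2$.

*Bounded bandwidth.* Let $q=(y;z)$. In a word of length at most $i$ in $A$ and $B$, each diagonal block is zero or $T^k$ with $k\le i$. The upper right block is a sum of matrices $T^kGT^l$ with $k+l<i$. Repeated use of (4.2) puts all the vectors $T^kGT^lz$ in the span of

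$$
T^kz,\quad T^kPz,\quad T^k\xi_1,\quad T^kJz,\quad JT^kz,\quad T^k\xi_2\qquad(0\le k<i).
$$

Thus $\dim\mathcal K_i(q)\le2(i+1)+6i\le1+9i$ for $i\ge1$. Theorem 3.5 gives part 1.

*Separating the three terms of $G$.* All implied constants below are absolute. Put $\rho=\rho_0\rho_1\rho_2$ and $\sigma_l=\lambda^2\rho/\rho_l$. Modulo $\rho_l$, the polynomial $\sigma_l$ equals $r_l(\lambda)$, where

$$
r_0=\lambda^2(1-\lambda^2),\qquad r_1=\lambda^2(\lambda^2+\lambda-1),\qquad r_2=(1-\lambda^2)(1-\lambda-\lambda^2).
$$

Also $\rho_k$ divides $\sigma_l$ for $k\ne l$. Since each $\rho_k\circ G_k$ has rank at most one,

$$
\operatorname{rank}(\rho\circ G)=O(1),\qquad\operatorname{rank}\bigl(\sigma_l\circ G-r_l(T)G_l\bigr)=O(1).\tag{4.3}
$$

Each $G_l$ is nonsingular. For any nonzero polynomial $g$, the nullity of $g(T)$ is at most $\deg g$.

*The perturbed pair.* From now on, $\circ$ is formed with the first two of the matrices

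$$
L=B'A'B',\qquad M=(I-B')A'(I-B'),\qquad X=B'A'(I-B').
$$

These differ by rank at most $3R$ from

$$
L_0=\begin{pmatrix}T&0\\0&0\end{pmatrix},\qquad M_0=\begin{pmatrix}0&0\\0&T\end{pmatrix},\qquad X_0=\begin{pmatrix}0&G\\0&0\end{pmatrix}.
$$

The $m(m+1)/2$ matrices $L^iXM^j$ with $i+j<m$ lie in $\mathcal A_{3m}(A',B')$. Suppose they are linearly dependent, and put $\eta=m(R+1)$. To prove part 2 it suffices to show that $N=O(\eta)$.

We have $f\circ X=0$ for some nonzero $f$ of degree less than $m$. Factor $f=g(\mu)f_0(\lambda,\mu)$, where $f_0$ has no factor of the form $\mu-\mu_0$. For $l=0,1,2$, put

$$
Y_l=(\sigma_l\circ X)\,g(M),\qquad Z_l=\rho_l\circ Y_l=L^2(\rho\circ X)\,g(M).
$$

By (4.3), $\operatorname{rank}Z_l=O(R+1)$. Moreover, $f_0\circ Z_l=0$. Lemma 4.2 shows that the $L$-invariant subspace $\mathcal N_l$ generated by the range of $Z_l$ has dimension $O(\eta)$.

The matrix $g(M)M-g(M_0)M_0$ has range in $\sum_{i<m}M_0^i\operatorname{range}(M-M_0)$, so its rank is at most $3Rm$. Together with (4.3), this shows that $Y_lM$ differs by rank $O(\eta)$ from a matrix whose only nonzero block is $r_l(T)G_l\,g(T)T$. Therefore

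$$
\operatorname{rank}(Y_lM)\ge N-O(\eta).\tag{4.4}
$$

Let $\mathcal U=\operatorname{range}L$ and $\mathcal V=\operatorname{range}M$. Both have dimension $N+O(\eta)$, and $\mathcal U$ contains $\mathcal N_l$ and the range of $Y_l$. By (4.4), the induced map

$$
\overline Y_l:\mathcal V\to\mathcal U/\mathcal N_l
$$

has a kernel of dimension $O(\eta)$. It satisfies $\rho_l\circ\overline Y_l=0$ exactly.

*Counting eigenvalues.* For $\Omega\subseteq\mathbb C\cup\{\infty\}$, let $\nu_L(\Omega)$ and $\nu_M(\Omega)$ count the eigenvalues of $L|_{\mathcal U}$ and $M|_{\mathcal V}$ in $\Omega$, with algebraic multiplicity.

Consider maps from the generalized eigenspace of $M$ for $\mu$ to that of $L$ for $\lambda$. On these maps, the operation $\rho_l\circ$ is the scalar $\rho_l(\lambda,\mu)$ plus a nilpotent operator. The corresponding component of $\overline Y_l$ must therefore vanish unless $\lambda=\gamma_l(\mu)$, where

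$$
\gamma_0(\mu)=\mu,\qquad\gamma_1(\mu)=\mu-1,\qquad\gamma_2(\mu)=1/\mu .
$$

Hence $\nu_M(\Omega)\le\nu_L(\gamma_l\Omega)+O(\eta)$. Applying this also to the complement of $\Omega$, and comparing total dimensions, gives $|\nu_M(\Omega)-\nu_L(\gamma_l\Omega)|=O(\eta)$. The case $l=0$ lets us eliminate $\nu_L$, so

$$
|\nu_M(\Omega)-\nu_M(\gamma_l\Omega)|=O(\eta)\qquad(l=1,2).\tag{4.5}
$$

Let $\Delta$ be the closed unit disc. The two sets $\Delta$ and $\gamma_2\Delta$ cover the sphere, whereas the three sets $\Delta$, $\Delta-3$, and $\Delta-6$ are disjoint. By (4.5),

$$
N\le2\nu_M(\Delta)+O(\eta),\qquad3\nu_M(\Delta)\le N+O(\eta).
$$

Thus $N=O(\eta)$, which proves part 2.

Finally, suppose that $\dim\mathcal A_i(A',B')\le Ci$ for all $i\ge1$. The inequality in part 2 fails at $m=\lceil6C\rceil$, so $R+1>cn/\lceil6C\rceil$. $\square$

The last step is the classical obstruction to a measure invariant under both translation and inversion. The matrix $T$ has both symmetries up to rank one, but no finite spectrum can have them even approximately.

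The example also bears on stability in the rank metric, studied in [4, 7]. The pairs (4.1) satisfy the fixed polynomial equation $\rho\circ X=0$ up to bounded rank. The proof with $m=5$ shows that every exact solution of the same order is at rank distance $\Omega(n)$ from them.

## 5. Examples

Both examples are model pairs from Theorem 2.2, started from a generic vector. Their matrices are nilpotent, so the sharpness statements refer to general pairs, not to Hermitian ones.

### 5.1. The number of steps

Let $w$ be large, and put $r=w-3$ and $\ell=\lceil\log_2r\rceil$. Let $x$ be a word of length $r$ in which no factor of length $\ell$ occurs twice. A prefix of a de Bruijn word has this property. For any $s>w$, let

$$
\mathcal L=\{\text{factors of }x\}\cup\{b^ja^k:j+k\le s\}.
$$

This set is closed under factors. For $i\le r$,

$$
\delta_i\le(r-i+1)+(i+1)=w-1 .
$$

Equality holds for $2\ell<i\le r$. Indeed, the factors of $x$ of such a length are distinct. None has the form $b^ja^k$, since $x$ contains no run of $\ell+1$ equal letters.

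For $i<r$, the only word of length $i$ that can be childless is the prefix of $x$. By (2.1), the bandwidth is at most $w$ while words of length less than $r$ are processed. This takes at least

$$
(r-1-2\ell)(w-1)=w^2-O(w\log w)
$$

steps. Nevertheless $W\ge\delta_s=s+1$, and $s$ is arbitrary.

Thus, for fixed $\varepsilon>0$ and large $w$, a bandwidth of at most $w$ during $(1-\varepsilon)w^2$ steps implies no bound on $W$ in terms of $w$. The number of steps in Theorem 3.2 is asymptotically sharp, and the constant in front of $\sqrt k$ in (1.1) cannot be increased.

### 5.2. The quadratic loss

Let $\ell\ge1$, $w=2^{\ell+3}$, and $s\ge4^{\ell+1}$. Let $\mathcal L$ consist of all factors of the words

$$
xa^sy,\qquad |x|=|y|=\ell.
$$

Let $\mathcal L_0\subseteq\mathcal L$ consist of the words whose letters $b$ all lie in the first $\ell$ positions or all lie in the last $\ell$ positions. This set is closed under factors and has at most $2^{\ell+1}$ words of each length. Every other word of $\mathcal L$ is $x'a^sy'$ with $1\le|x'|,|y'|\le\ell$. There are fewer than $4^{\ell+1}$ of these, each of length at least $s+2$. Lemma 2.1 gives

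$$
W_s\le2^{\ell+2}\le w,\qquad W\ge\delta_{s+2\ell}=4^\ell=\frac{w^2}{64}.
$$

So the bound $2w^2$ in Theorem 3.2 has the right order, however long the bandwidth has stayed below $w$.

The same pair has a reduction of lower bandwidth at most $w$ with the same first vector. List $\mathcal L_0$ in increasing order. A child in this list is at most $2^{\ell+2}$ places after its parent. Now insert the remaining words in decreasing order, one after each of the initial words of the list. Distances between the original words at most double.

Every inserted word precedes its parent. If the parent is also inserted, this follows from the decreasing order. Otherwise the parent has length at least $s+1$ and comes after all the insertions.

In the resulting basis $\{uq:u\in\mathcal L\}$, both matrices have lower bandwidth at most $w$. Gram–Schmidt orthonormalization preserves this property and the direction of the first vector. Hence the exponent 2 in Theorem 3.5 is optimal, even among unitary reductions.

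## 6. Conclusions

We have characterized the deflation patterns of the Arnoldi-type process from a generic vector in exact arithmetic. Until its bandwidth reaches the order of the square root of its final value, that bandwidth grows at least like the square root of the step number. Uniformly bounded bandwidth is equivalent to a system of low rank polynomial relations, of which the condition of Li and Ye is a case of degree one. Another basis with a generic first vector can gain a square root, up to a constant, and no more. For non-Hermitian pairs, making the relations exact may require a perturbation of rank proportional to $n$. We have not optimized the constants 2 and 24 in Theorems 3.2 and 3.5.
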